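\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{\bf Sharp bounds for ordering and clustering\\ in Beta-Binomial stick-breaking priors}
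\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Beta-Binomial stick-breaking prior approaches the Geometric process as its dependence parameter, $\kappa$, grows. For fixed $\Be(\alpha,\theta)$ marginals, it is shown that two consecutive weights are out of order with probability of exact order $\kappa^{-\alpha/3}$. For any stationary length variables with these marginals, whose maximal correlation falls to $1/2$ at lag $T$, this probability is at least a multiple of $T^{-1-\alpha}$. For reversible Markov chains it is at least a multiple of $T^{-1-\alpha/2}$. Both orders are attained by explicit chains, whereas the Beta-Binomial chain only achieves $T^{-\alpha/3}$.

For the number of groups, $\K_n$, under the Beta-Binomial prior, limit laws are derived, and the order of each moment $p\geq1$ is found uniformly in $n$ and $\kappa$. The limit law of $\K_n/\log n$ is the Geometric one if and only if $\kappa/\log n\to\infty$. However, the moments with $p>\alpha$ are negligible compared with the Geometric ones as long as $\kappa=o(n^2)$.
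\end{abstract}

\noindent\textbf{\textit{Keywords:}} Beta-Binomial Markov chain, Geometric process prior, Maximal correlation, Number of groups, Stick-breaking prior, Wright--Fisher diffusion

\section{Introduction}

Much of Bayesian nonparametrics rests on random probability measures $\bm{\mu}=\sum_{j\geq1}\bw_j\delta_{\bm{\xi}_j}$, whose atoms are i.i.d.\ from a diffuse distribution and independent of the weights. The latter are often specified by stick-breaking,
\begin{equation}\label{eq:sb}
\bw_j=\bv_j\prod_{i<j}(1-\bv_i),\qquad j\geq1,
\end{equation}
from a sequence $\V=(\bv_j)_{j\geq1}$ of length variables (l.v.'s). Two features guide the choice of $\V$. One is the order of the weights, since decreasing weights give a meaning to the labels. The other is the prior induced on the number, $\K_n$, of distinct values among $n$ draws from $\bm{\mu}$. Independent $\Be(1,\theta)$ l.v.'s give the Dirichlet process \citep{F73,S94}, with unordered weights and $\Esp[\K_n]\sim\theta\log n$. Identical l.v.'s, $\bv_j=\blam\sim\Be(\alpha,\theta)$, give the Geometric process \citep{FMW10}, with decreasing weights and a far more dispersed $\K_n$.

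\citet{GMN19} joined these models through the Beta-Binomial stick-breaking (BBSB) prior, in which $\V$ is a Markov chain with $\Be(\alpha,\theta)$ marginals and a dependence parameter $\kappa$. They proved that, as $\kappa\to\infty$, the prior converges to the Geometric process and $\Prob[\bw_j>\bw_{j+1}]\to1$. They asked for the rate of this last limit and for the asymptotic behaviour of $\K_n$. Since then, \citet{GM23} have computed $\Prob[\bw_j\geq\bw_{j+1}]$ for a class of exchangeable l.v.'s. \citet{GLMP26} have developed general Markov l.v.'s, including a lazy subclass, and characterized those with a.s.\ decreasing weights. As to $\K_n$, limit theorems are available for i.i.d.\ l.v.'s \citep{G04,GIM10}, and \citet{DMP22} expanded its mean under the Geometric process, finding $\Esp[\K_n]\sim\frac12\log^2n$ when $\alpha=\theta=1$. These results cover $\kappa=0$ and $\kappa=\infty$. To our knowledge, both questions have remained open for the models in between.

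We answer the two questions and determine how far the ordering can be improved by changing the chain. Consecutive BBSB weights are out of order with probability of order $\kappa^{-\alpha/3}$, while the memory of the chain, $T$, measured by maximal correlation, is of order $\kappa$. With the same marginals, no stationary sequence improves on the order $T^{-1-\alpha}$, and no reversible chain improves on $T^{-1-\alpha/2}$. We construct chains that attain both orders. For $\K_n$ we find two distinct thresholds. Its limit law passes from Gaussian fluctuations to the Geometric limit when $\kappa$ is of order $\log n$. Its moments of order $p\geq1$ with $p>\alpha$ only reach their Geometric size when $\kappa$ is of order $n^2$.

Section~\ref{sec:chain} gathers the properties of the chain that we need. Section~\ref{sec:order} deals with the ordering of the weights, and Section~\ref{sec:groups} with the number of groups. Section~\ref{sec:ill} evaluates the formulae for uniform marginals. All proofs are in the Appendix.

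\section{Beta-Binomial Markov chain}\label{sec:chain}

Throughout, $\alpha,\theta>0$ are fixed, $B(\alpha,\theta)$ is the Beta function and $\blam\sim\Be(\alpha,\theta)$. For $\kappa\in\{0,1,\ldots\}$ we write
\[
b=\alpha+\theta,\qquad N=\kappa+b.
\]
The \emph{Beta chain} is an instance of the construction of \citet{PCW02}. It starts from $\bv_1\sim\Be(\alpha,\theta)$ and moves through
\[
\{\bx_j\mid\bv_j\}\sim\mathsf{Bin}(\kappa,\bv_j),\qquad \{\bv_{j+1}\mid\bx_j\}\sim\Be(\alpha+\bx_j,\theta+\kappa-\bx_j).
\]
It is stationary and reversible, and inserting it in \eqref{eq:sb} defines the BBSB prior. By $\kappa=\infty$ we mean the Geometric process.

A subscript $v$ denotes conditioning on $\bv_1=v$. The positive constants $c$ and $C$ may change from line to line. They may depend on $\alpha$, $\theta$ and auxiliary parameters such as the order of a moment, but never on $n$, $\kappa$ or $v$. We write $f\asymp g$ when $cg\leq f\leq Cg$, and $(y)_{m\uparrow}=y(y+1)\cdots(y+m-1)$.

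\begin{prop}\label{prop:chain}
Let $\V$ be a Beta chain with $\kappa<\infty$, let $r\geq1$ be an integer and $0<\delta<1$.
\begin{itemize}
\item[\emph{a)}] The orthonormal polynomials, $Q_m$, of $\Be(\alpha,\theta)$ are eigenfunctions of the transition operator, with eigenvalues $\rho_m=\prod_{i=0}^{m-1}(\kappa-i)_+/(N+i)$.
\item[\emph{b)}] $\Esp_v[\bv_2-v]=(\alpha-bv)/N$ and $\Esp_v[(\bv_2-v)^2]=2v(1-v)/N+O(N^{-2})$.
\item[\emph{c)}] $\Esp_v[(\bv_2-v)^{2r}]\leq C(v/N+N^{-2})^r$.
\item[\emph{d)}] $\Prob_v\left[\max_{j\leq k}|\bv_j-v|>\delta v\right]\leq C\left(k/(Nv)\right)^r$ for every $k\geq1$.
\end{itemize}
\end{prop}

Parts a) and b) are known \citep{DKS08,GMN19}. Part d) says that a l.v.\ of size $v$ keeps its size for about $\kappa v$ steps. Small l.v.'s are therefore the last to behave as in the Geometric process, and they are responsible for the slow rates below.

\section{Ordering of the weights}\label{sec:order}

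For a stationary sequence of l.v.'s, the \emph{inversion probability} does not depend on $j$:
\begin{equation}\label{eq:inv}
I=\Prob[\bw_{j+1}>\bw_j]=\Prob\left[\bv_2(1-\bv_1)>\bv_1\right]=\Prob\left[\frac1{\bv_2}<\frac1{\bv_1}-1\right].
\end{equation}

\begin{theo}\label{theo:rate}
For the Beta chain, as $\kappa\to\infty$,
\[
I\sim\frac{\Gamma(\alpha/3+1/2)}{2\sqrt\pi\,\alpha B(\alpha,\theta)}\left(\frac4\kappa\right)^{\alpha/3}.
\]
\end{theo}

To compare different sequences we need a common measure of dependence. Let $R(k)$ be the supremum of the correlation between $f(\bv_1)$ and $g(\bv_{k+1})$, over non-degenerate square integrable $f$ and $g$. We call
\[
T=\inf\{k\geq1:R(k)\leq1/2\}
\]
the \emph{memory} of $\V$. It equals $1$ for the Dirichlet process and is infinite for the Geometric process. For the Beta chain, Proposition~\ref{prop:chain} a) gives $R(k)=(\kappa/N)^k$, so that $T\asymp\kappa+1$ and $I\asymp T^{-\alpha/3}$. The next result identifies the least inversion probability compatible with a given memory.

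\begin{theo}\label{theo:opt}
Consider stationary sequences of l.v.'s with $\Be(\alpha,\theta)$ marginals. There are constants $c,C>0$, depending only on $\alpha$ and $\theta$, for which the following hold.
\begin{itemize}
\item[\emph{(i)}] Every such sequence satisfies $I\geq c\,T^{-1-\alpha}$.
\item[\emph{(ii)}] Every such sequence that is a reversible Markov chain satisfies $I\geq c\,T^{-1-\alpha/2}$.
\item[\emph{(iii)}] For each $t\geq1$ there is a Markov chain with $T\leq t$ and $I\leq Ct^{-1-\alpha}$, and a reversible one with $T\leq t$ and $I\leq Ct^{-1-\alpha/2}$. Both define proper priors with full support.
\end{itemize}
\end{theo}

A natural competitor is the lazy chain \citep[cf.][]{GLMP26}, which repeats its value with probability $\varrho$ and is otherwise drawn afresh. It has $R(k)=\varrho^k$ and $I$ proportional to $1-\varrho$. Thus, as $\delta\to0$, the memory required to obtain $I\leq\delta$ has the following orders.
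\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
Beta chain & Lazy chain & Best reversible chain & Best stationary sequence\\ \hline
$\delta^{-3/\alpha}$ & $\delta^{-1}$ & $\delta^{-2/(2+\alpha)}$ & $\delta^{-1/(1+\alpha)}$
\end{tabular}
\end{center}
Neither of the first two chains is optimal for any $\alpha$. The optimal ones exploit \eqref{eq:inv}, which lets $1/\bv_j$ decrease by up to one unit per step without causing an inversion. They only make longer descents, rarely, from very large values of $1/\bv_j$.

\section{Distribution of the number of groups}\label{sec:groups}

We return to the BBSB prior. All limits in this section are taken as $n\to\infty$, and $\kappa=\kappa_n\in\{0,1,\ldots,\infty\}$ may depend on $n$.

\subsection{Limit laws}

Set $\bet=-\log(1-\blam)$, $\nu=\Esp[\bet]$ and, for finite $\kappa$,
\begin{equation}\label{eq:sigma}
\sigma_\kappa^2=\Var(\bet)+2\sum_{m=1}^{\kappa}\frac{a_m^2\rho_m}{1-\rho_m},\qquad
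a_m^2=\frac{(m-1)!\,(\alpha)_{m\uparrow}\,(b+2m-1)}{m\,(\theta)_{m\uparrow}(b)_{m\uparrow}\,(b+m-1)}.
\end{equation}
Let $(\mathbf X_t)_{t\geq0}$ be the stationary Wright--Fisher diffusion with generator $x(1-x)f''+(\alpha-bx)f'$.

\begin{theo}\label{theo:law}
Suppose that $\kappa/\log n\to\beta\in[0,\infty]$.
\begin{itemize}
\item[\emph{(i)}] If $\beta=0$, in particular if $\kappa$ is fixed and finite, then
\[
\frac{\K_n-\nu^{-1}\log n}{\sigma_\kappa\sqrt{\nu^{-3}\log n}}\dto\mathsf N(0,1).
\]
\item[\emph{(ii)}] If $0<\beta<\infty$, then
$\displaystyle\frac{\K_n}{\log n}\dto\inf\left\{x:-\int_0^x\log(1-\mathbf X_{u/\beta})\,du>1\right\}$.
\item[\emph{(iii)}] If $\beta=\infty$, then $\K_n/\log n\dto1/\bet$.
\end{itemize}
\end{theo}

Hence a fixed $\kappa$ has no effect on the first order growth of $\K_n$. It does affect the fluctuations: $\sigma_\kappa^2$ is strictly increasing in $\kappa$, and $\sigma^2_\kappa\asymp\kappa+1$. This agrees with the simulations of \citet{GMN19}.

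\subsection{Moments}

Those simulations also show a right tail that grows heavier with $\kappa$. To quantify it, define
\[
G(v)=\frac{\log(1+nv)}{v},\qquad \ell=\log\left(e+\frac n{\sqrt{\kappa+1}}\right),\qquad \eps=\min\left\{1,\sqrt{\frac{\ell}{\kappa+1}}\right\},
\]
with $\eps=0$ when $\kappa=\infty$. As far as moments are concerned, a BBSB prior acts as a Geometric process whose l.v.\ is not allowed to fall below $\eps$.

\begin{theo}\label{theo:unif}
For each $p\geq1$, uniformly in $n\geq1$ and $\kappa\in\{0,1,\ldots,\infty\}$,
\[
\Esp[\K_n^p]\asymp\Esp\left[G(\blam\vee\eps)^p\right].
\]
\end{theo}

Exact asymptotics depend on the position of $p$ relative to $\alpha$. Let $r_{n,p}$ be the ratio of $\Esp[\K_n^p]$ to its value under the Geometric process with the same $\alpha$ and $\theta$.

\begin{theo}\label{theo:mom}
Let $p\geq1$.
\begin{itemize}
\item[\emph{(i)}] If $p<\alpha$ and $\kappa/\log n\to\infty$, then $r_{n,p}\to1$.
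\item[\emph{(ii)}] If $p=\alpha$ and $\log(\kappa+1)/\log n\to\gamma\in[0,\infty]$, then
\[
\frac{\Esp[\K_n^\alpha]}{(\log n)^{\alpha+1}}\to\frac{1-(1-\gamma/2)_+^{\alpha+1}}{(\alpha+1)B(\alpha,\theta)}.
\]
\item[\emph{(iii)}] If $p>\alpha$, $\kappa/\log n\to\infty$ and $\kappa/n^2\to0$, then
\[
\Esp[\K_n^p]\sim\frac{\Gamma(\alpha+\theta)}{\Gamma(\theta)\,\Gamma\left(1+\frac{p+\alpha}2\right)}\left(\int_0^\infty\frac{p\,t^{p-1}}{(\sinh t)^\alpha}\,dt\right)\kappa^{\frac{p-\alpha}2}\left(\log\frac n{\sqrt\kappa}\right)^{\frac{p+\alpha}2}.
\]
\item[\emph{(iv)}] If $p>\alpha$ and $\kappa/n^2\to\infty$, then $r_{n,p}\to1$.
\end{itemize}
\end{theo}

We can now say how large $\kappa$ must be for the Geometric limit to describe $\K_n$.

\begin{cor}\label{cor:thr}
Let $p\geq1$.
\begin{itemize}
\item[\emph{(i)}] $\K_n/\log n\dto1/\bet$ if and only if $\kappa/\log n\to\infty$.
\item[\emph{(ii)}] For $p=\alpha$, $r_{n,p}\to1$ if and only if $\liminf\log(\kappa+1)/\log n\geq2$.
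\item[\emph{(iii)}] For $p>\alpha$, $r_{n,p}\to0$ if and only if $\kappa/n^2\to0$.
\end{itemize}
\end{cor}

\section{Illustrations}\label{sec:ill}

Take $\alpha=\theta=1$, one of the settings used by \citet{GMN19}. Theorem~\ref{theo:rate} gives an inversion probability asymptotic to about $0.505\,\kappa^{-1/3}$. This leading term is $0.11$ at $\kappa=100$, and only falls to $0.01$ at $\kappa\approx1.3\times10^5$. In terms of the memory, the order $T^{-1/3}$ can be improved to $T^{-3/2}$ by a reversible chain and to $T^{-2}$ by a general one, and no further.

For the number of groups, $\nu=1$, $\sigma_0^2=1$ and $\sigma_1^2=7/4$. With $\kappa=n$, the limit law of $\K_n/\log n$ is already the Geometric one. Nonetheless,
\[
\Esp[\K_n]\sim\tfrac38\log^2n\qquad\text{and}\qquad\Esp[\K_n^2]\sim\tfrac23\left(\tfrac\pi2\log n\right)^{3/2}\sqrt n,
\]
whereas the Geometric process has mean asymptotic to $\frac12\log^2n$ and second moment of order $n$.

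\section{Discussion}

The convergence of BBSB priors to the Geometric process takes place at different speeds for different features. The bulk of the law of $\K_n$ depends on typical l.v.'s, and it suffices that these stay nearly constant for about $\log n$ steps. Inversions come from l.v.'s of size $\kappa^{-1/3}$ and, for $\kappa=o(n^2)$, high moments of $\K_n$ come from l.v.'s of size $\eps$. Theorem~\ref{theo:opt} shows that the slow ordering is due to the Beta-Binomial transition, and measures how much of it another transition can remove.

All our results concern the prior. In particular, $T$ is the memory of the l.v.'s and not the mixing time of a posterior sampler. It would be of interest to see how the chains of Theorem~\ref{theo:opt} perform in mixture models, and to find the best constants in that theorem.

\appendix
\section{Appendix}

We repeatedly use that $\Prob[\blam\leq x]\asymp x^\alpha$ for $0<x\leq1$.

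\subsection{Proof of Proposition \ref{prop:chain}}

a) The function $\Esp_v[\bv_2^m]=\Esp_v[(\alpha+\bx_1)_{m\uparrow}]/(N)_{m\uparrow}$ is a polynomial of degree at most $m$, in which $v^m$ has coefficient $\rho_m$. The claim follows because the operator is self-adjoint.

b) This follows from the conditional mean and variance in Proposition 2.1 of \citet{GMN19}, namely $(\alpha+\kappa v)/N$ and
$\{(\alpha+\kappa v)(\theta+\kappa-\kappa v)+\kappa Nv(1-v)\}/\{N^2(N+1)\}$.

c) Put $\mathbf a=\alpha+\bx_1$. Given $\bx_1$, write $\bv_2=\mathbf g_1/\mathbf g$, where $\mathbf g_1,\mathbf g_2$ are independent Gamma variables with shapes $\mathbf a$ and $N-\mathbf a$. Their sum, $\mathbf g$, is independent of $\bv_2$. Then
\begin{equation}\label{eq:dec}
\begin{aligned}
\bv_2-v&=\left(\bv_2-\frac{\mathbf a}N\right)+\frac{\bx_1-\kappa v}N+\frac{\alpha-bv}N,\\
\mathbf g\left(\bv_2-\frac{\mathbf a}N\right)&=\left(1-\frac{\mathbf a}N\right)(\mathbf g_1-\mathbf a)-\frac{\mathbf a}N(\mathbf g_2-N+\mathbf a).
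\end{aligned}
\end{equation}
A Binomial or standard Gamma variable with mean $u$ has $2r$th central moment at most $C(1+u)^r$. Since $\Esp[\mathbf g^{2r}]\geq N^{2r}$ and $\mathbf a\leq N$, the second line gives $\Esp[(\bv_2-\mathbf a/N)^{2r}\mid\bx_1]\leq C(1+\mathbf a)^rN^{-2r}$. Each term in the first line therefore has $2r$th moment at most $C(1+\kappa v)^rN^{-2r}$.

d) The bound is trivial if $bk/N>\delta v/2$, so assume the opposite. In particular $v\geq2b/N$. Let $\bz$ be the first $j$ with $|\bv_j-v|>\delta v$, and stop the martingale $\mathbf m_j=\bv_j-v-\sum_{i<j}(\alpha-b\bv_i)/N$ at $\bz$. By c), its increments have $L^{2r}$ norm at most $C\sqrt{v/N}$. The inequalities of Burkholder and Minkowski give $\Esp_v[\mathbf m_{k\wedge\bz}^{2r}]\leq C(kv/N)^r$. On $\{\bz\leq k\}$ we have $|\mathbf m_{k\wedge\bz}|\geq\delta v-bk/N\geq\delta v/2$, and Markov's inequality concludes. \qed

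\subsection{Proof of Theorem \ref{theo:rate}}

Given $\bv_1=v$, an inversion means $\bv_2-v>v^2/(1-v)$. Let $v=y\kappa^{-1/3}$ with $y>0$ fixed. In \eqref{eq:dec}, $(\bx_1-\kappa v)/\sqrt{\kappa v}$ is asymptotically standard normal. So is $N(\bv_2-\mathbf a/N)/\sqrt{\kappa v}$, conditionally on any values of $\bx_1$ with $\bx_1\sim\kappa v$. Hence $(\bv_2-v)\sqrt{\kappa/(2v)}\dto\mathbf z\sim\mathsf N(0,1)$, and the conditional inversion probability tends to $\Prob[\mathbf z>\sqrt{y^3/2}]$.

Take $r>\alpha/3$. For $y\geq1$, Proposition~\ref{prop:chain} c) bounds this conditional probability by $C(v/N)^rv^{-4r}\leq Cy^{-3r}$. In particular, the values $v>1/2$ contribute $O(\kappa^{-r})$ to $I$. Dominated convergence on $v\leq1/2$ yields
\[
\kappa^{\alpha/3}B(\alpha,\theta)\,I\to\int_0^\infty y^{\alpha-1}\Prob\left[\mathbf z>\sqrt{y^3/2}\right]dy=\frac{\Esp[(2\mathbf z^2)^{\alpha/3}]}{2\alpha}=\frac{4^{\alpha/3}\,\Gamma(\alpha/3+1/2)}{2\alpha\sqrt\pi}.
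\]
This is the stated limit. \qed

\subsection{Proof of Theorem \ref{theo:opt}}

The lower bounds quantify the familiar fact that chains with local moves explore heavy tails slowly \citep[e.g.][]{JT03}. The idea of gaining a square root by giving up reversibility appears in \citet{DHN00}.

\medskip
(i) Assume $T<\infty$, and write $\by_j=1/\bv_j$. For $m\geq2$ let $f(y)=\min\{1,(y/m-1)_+\}$. Then
\[
\Var(f(\by_1))\geq\Prob[\by_1\leq m]\,\Prob[\by_1\geq2m]\geq c_1m^{-\alpha}.
\]
Let $\mathbf D=(f(\by_1)-f(\by_2))_+\leq1$. By \eqref{eq:inv}, in the absence of an inversion $\mathbf D\leq m^{-1}\Ind_{\{\by_1>m\}}$. Thus
\begin{equation}\label{eq:D}
\Esp[\mathbf D^d]\leq I+C_1m^{-\alpha-d},\qquad d=1,2.
\end{equation}
Stationarity gives $\Esp|f(\by_{j+1})-f(\by_j)|=2\Esp[\mathbf D]$. Since $R(T)\leq1/2$ and $0\leq f\leq1$,
\[
\Var(f(\by_1))\leq\Esp\left[(f(\by_{T+1})-f(\by_1))^2\right]\leq\Esp|f(\by_{T+1})-f(\by_1)|\leq2T\,\Esp[\mathbf D].
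\]
Take $m=AT$ with $A=\max\{4,4C_1/c_1\}$. Then \eqref{eq:D} gives $I\geq c_1m^{-\alpha}/(4T)$, as required.

\medskip
(ii) A self-adjoint transition operator has $R(k)=R(1)^k$, so $1/2\leq1-R(1)^T\leq T(1-R(1))$. As $(\by_1,\by_2)$ is exchangeable,
\[
2\Esp[\mathbf D^2]=\Esp\left[(f(\by_2)-f(\by_1))^2\right]\geq2(1-R(1))\Var(f(\by_1))\geq c_1m^{-\alpha}/T.
\]
With $m=\sqrt{AT}$, \eqref{eq:D} again gives $I\geq c_1m^{-\alpha}/(4T)$.

\medskip
(iii) Divide $(0,1]$ into the cells $A_i=\{v:(i+1)/2\leq1/v<(i+2)/2\}$, $i\geq1$, with masses $\omega_i=\Prob[\blam\in A_i]\asymp i^{-\alpha-1}$. Suppose that the numbers $q_{il}\geq0$, $i\neq l$, satisfy
\begin{equation}\label{eq:flow}
\sum_{l\neq i}q_{il}=\sum_{l\neq i}q_{li}\leq\omega_i/2,\qquad i\geq1.
\end{equation}
Then $P_{il}=q_{il}/\omega_i$, with the remaining mass on the diagonal, is a transition matrix with invariant law $\omega$. Run this chain in stationarity and, given its path, draw the $\bv_j$ independently from $\Be(\alpha,\theta)$ restricted to the current cell. This $\V$ is a stationary Markov chain with the required marginals, and it is reversible if $q$ is symmetric. By \eqref{eq:inv}, an inversion requires the index of the cell to fall by at least two. Hence
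\begin{equation}\label{eq:Iq}
I\leq\sum_{l\leq i-2}q_{il}.
\end{equation}

Work in $L^2(\omega)$, and put $\mathcal E(f)=\langle f,f-Pf\rangle=\frac12\sum_{i\neq l}q_{il}(f_i-f_l)^2$. By \eqref{eq:flow}, $2P-\mathrm{Id}$ is a transition matrix that preserves $\omega$, and so it is a contraction. Expanding $\|2Pf-f\|^2\leq\|f\|^2$ gives $\|Pf\|^2\leq\|f\|^2-\mathcal E(f)$. Moreover, the covariance of two functions of $\bv_1$ and $\bv_{k+1}$ equals that of their averages over cells. Consequently, for $\Lambda\geq1$,
\begin{equation}\label{eq:poin}
\Var_\omega(f)\leq\Lambda\,\mathcal E(f)\ \text{ for all }f\quad\Longrightarrow\quad R(k)\leq(1-1/\Lambda)^{k/2}\ \text{ and }\ T\leq C\Lambda.
\end{equation}
Fix an integer $m\geq2$. In both examples $q=c_0(q'+q'')$, and entries that are not specified are zero.

\emph{First example.} Let
\[
q'_{1i}=i^{-\alpha-2},\quad q'_{i,i-1}=\sum_{l\geq i}l^{-\alpha-2}\quad(i\geq2),\qquad q''_{1i}=q''_{i1}=\omega_i/m\quad(i>m).
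\]
The $i$th row and column of $q'+q''$ have the same sum, which is at most $C\omega_i$. So \eqref{eq:flow} holds for a small $c_0$ that does not depend on $m$. Since $q_{1i}\geq c\,\omega_i/m$ for every $i\geq2$,
\[
\Var_\omega(f)\leq\sum_i\omega_i(f_i-f_1)^2\leq Cm\,\mathcal E(f).
\]
By \eqref{eq:poin} and \eqref{eq:Iq}, $T\leq Cm$ and $I\leq c_0\sum_{i>m}\omega_i/m\leq Cm^{-1-\alpha}$.

\emph{Reversible example.} Let
\[
q'_{i,i+1}=q'_{i+1,i}=i^{-\alpha-1}\quad(i\geq1),\qquad q''_{mi}=q''_{im}=\omega_i/m^2\quad(i>m).
\]
The $m$th row of $q''$ has sum at most $Cm^{-\alpha-2}\leq C\omega_m$, so \eqref{eq:flow} again holds with $c_0$ independent of $m$. The Cauchy--Schwarz inequality gives $(f_i-f_1)^2\leq Ci^{\alpha+2}\mathcal E(f)$, whence
\[
\Var_\omega(f)\leq\sum_{i\leq m}\omega_i(f_i-f_1)^2+2\sum_{i>m}\omega_i\left\{(f_i-f_m)^2+(f_m-f_1)^2\right\}\leq Cm^2\mathcal E(f).
\]
Thus $T\leq Cm^2$ and $I\leq Cm^{-2-\alpha}$.

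Given $t$, choose the largest $m\geq2$ for which the bound on $T$ is at most $t$. If there is none, $t$ is bounded by a constant and i.i.d.\ l.v.'s will do. Finally, we use Theorem 2.1 and Proposition 2.3 of \citet{GLMP26}. Stationary Markov l.v.'s without an atom at $0$ give a proper prior. It has full support if, for each $u>0$, there is $\delta>0$ such that $\Prob[\delta<\bv_1,\ldots,\bv_k<u]>0$ for all $k$. This holds here, because our chains can remain in any cell for $k$ steps. \qed

\subsection{Passage times}

Write $L=\log n$, $\bet_j=-\log(1-\bv_j)$, $\bS_k=\bet_1+\cdots+\bet_k$ and $\btau(s)=\min\{k:\bS_k>s\}$. If $\bS_k\leq s$, at least half of $\bet_1,\ldots,\bet_k$ are at most $2s/k$. By Markov's inequality,
\begin{equation}\label{eq:tight}
\Prob[\btau(s)>k]=\Prob[\bS_k\leq s]\leq2\,\Prob[\bet\leq2s/k].
\end{equation}

We compare $\K_n$ with $\btau$, as is done for i.i.d.\ l.v.'s \citep{G04,GIM10}. Let $\mathbf e_1,\ldots,\mathbf e_n$ be i.i.d.\ standard exponential, independent of $\V$. Since $\Prob[\btau(\mathbf e_i)=j\mid\V]=\bw_j$, we may take $\K_n$ to be the number of distinct values among the $\btau(\mathbf e_i)$. Let $\mathbf M(s)\sim\mathsf{Bin}(n,e^{-s})$ count the $\mathbf e_i$ that exceed $s$, and let $\mathbf Z(s)$ count the indexes $j\leq\btau(s)$ that are not drawn. As $\bw_j\geq e^{-s}\bv_j$ for $j\leq\btau(s)$,
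\begin{equation}\label{eq:sand}
\btau(s)-\mathbf Z(s)\leq\K_n\leq\btau(s)+\mathbf M(s),\qquad\Esp[\mathbf Z(s)\mid\V]\leq\sum_{j\leq\btau(s)}\exp(-ne^{-s}\bv_j).
\end{equation}

\begin{lem}\label{lem:sand}
Let $h=(2/\alpha)\log L$. Then $\Prob[\btau(L-h)\leq\K_n\leq\btau(L+h)]\to1$, uniformly in $\kappa$.
\end{lem}

\noindent\textbf{Proof:} We have $\Esp[\mathbf M(L+h)]=e^{-h}\to0$. With $k=\lceil L^{3/2}\rceil$,
\[
\Prob[\mathbf Z(L-h)>0]\leq\Prob[\btau(L)>k]+k\,\Esp[\exp(-e^h\blam)].
\]
The first term vanishes by \eqref{eq:tight}, and the second is at most $Cke^{-\alpha h}\to0$. \qed

\begin{lem}\label{lem:tau}
For $p\geq1$ and $s\geq1$, $\ \Esp_v[\btau(s)^p]^{1/p}\leq C\min\{s/v,\ s+\sqrt{Ns}\}$.
\end{lem}

\noindent\textbf{Proof:} The case $\kappa=\infty$ is immediate. Otherwise, let $\bz=\min\{k:\bv_1+\cdots+\bv_k>s\}\geq\btau(s)$. Fix $k$, and set $\bz'=\bz\wedge k$ and $u=\Esp_v[\bz']/N$. Since $\sum_{j\leq\bz'}\bv_j\leq2s$, optional stopping and Proposition~\ref{prop:chain} b) give
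\begin{equation}\label{eq:drift}
\alpha u\leq\Esp_v[\bv_{\bz'+1}]-v+2bs/N.
\end{equation}
In particular $u\leq Cs$. The same proposition gives $\Esp[\bv_{j+1}^2-\bv_j^2\mid\bv_j]\leq C(\bv_j/N+N^{-2})$, so
\[
\Esp_v[\bv_{\bz'+1}^2]\leq v^2+C(s+u)/N\leq v^2+Cs/N.
\]
Therefore $\Esp_v[\bv_{\bz'+1}]-v\leq C\sqrt{s/N}$. Insert this in \eqref{eq:drift} and let $k\to\infty$, to obtain $\sup_v\Esp_v[\bz]\leq CH$, where $H=s+\sqrt{Ns}$. Thus, from any starting point, a block of $\lceil2CH\rceil$ l.v.'s has sum larger than $s$ with probability at least $1/2$. By the Markov property $\bz/H$ has a uniform exponential tail, and $\Esp_v[\bz^p]\leq CH^p$ for every $p$.

If $s\geq Nv^2$, then $H\leq2s/v$ and we are done. Otherwise $H\leq2\sqrt{Ns}$. Take $k=\lfloor2s/v\rfloor+1$. The event $\{\bz>k\}$ forces $\bv_j<v/2$ for some $j\leq k$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:chain} d), with $r\geq p$,
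\[
\Esp_v[\bz^p]\leq k^p+CH^p\left(\frac s{Nv^2}\right)^{p/2}\leq C(s/v)^p.
\]
This completes the proof. \qed

\medskip
For finite $\kappa$ we have $(\kappa+1)^{-1/2}\leq\eps\leq\sqrt{\ell/(\kappa+1)}$, and hence
\begin{equation}\label{eq:ell}
\ell\leq\log(e+n\eps)\leq2\ell.
\end{equation}

\begin{lem}\label{lem:up}
For $p\geq1$, $\ \Esp_v[\K_n^p]^{1/p}\leq C\,G(v\vee\eps)\leq C\,G(v)$.
\end{lem}

\noindent\textbf{Proof:} The second inequality holds because $G$ decreases. Let $u=v\vee\eps$. If $nu\leq1$, use $\K_n\leq n\leq CG(u)$. Otherwise apply \eqref{eq:sand} with $s=\log(e+nu)$, so that $s/u\leq CG(u)$. The $L^p$ norm of $\mathbf M(s)$ is at most $C(1+ne^{-s})\leq C/u$. That of $\btau(s)$ is at most $Cs/u$, by Lemma~\ref{lem:tau}. Indeed, this is direct if $u=v$. If $u=\eps$, then $s\geq\ell\geq(\kappa+1)\eps^2$, which gives $\sqrt{Ns}\leq Cs/\eps$. \qed

\medskip
We also use the standard diffusion approximation \citep[Corollary 7.4.2]{EK86}. Consider real Markov chains, run at $m\to\infty$ steps per unit of time, whose initial laws converge. Suppose that $m$ times the first, second and fourth moments of a step from $x$ converge locally uniformly to $\mu(x)$, $2a(x)$ and $0$, with $\mu$ and $a$ continuous. If the martingale problem for $af''+\mu f'$ is well posed, the chains converge in the Skorokhod topology to the corresponding diffusion. Well-posedness is classical for the Wright--Fisher and squared Bessel generators that appear below.

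\subsection{Proof of Theorem \ref{theo:law}}

By Lemma~\ref{lem:sand}, it suffices to prove each statement for $\btau(L\pm h)$. Recall that $\{\btau(s)>k\}=\{\bS_k\leq s\}$.

\medskip
(i) Let $f(v)=-\log(1-v)-\nu=\sum_{m\geq1}a_mQ_m(v)$. We first check that $a_m^2$ is as in \eqref{eq:sigma}. With $\phi$ the Beta density, Rodrigues' formula shows that $Q_m$ is proportional to $U_m=\phi^{-1}(d/dv)^m[v^m(1-v)^m\phi]$, whose leading coefficient is $(-1)^m(b+m-1)_{m\uparrow}$. Integrating by parts $m$ times,
\[
|\Esp[f(\blam)U_m(\blam)]|=(m-1)!\,\Esp[\blam^m],\qquad\Esp[U_m(\blam)^2]=m!\,(b+m-1)_{m\uparrow}\,\Esp[\blam^m(1-\blam)^m],
\]
and the formula follows. Thus $\sigma_\kappa^2=\sum_{m\geq1}a_m^2(1+\rho_m)/(1-\rho_m)$. Since $a_1\neq0$ and $1-\rho_m\geq1-\rho_1=b/N$, we have $\sigma_\kappa^2\asymp N$.

We claim that
\begin{equation}\label{eq:clt}
\frac{\bS_k-k\nu}{\sigma_\kappa\sqrt k}\dto\mathsf N(0,1)\qquad\text{whenever }k/N\to\infty.
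\end{equation}
By Proposition~\ref{prop:chain} a), every square integrable $F$ satisfies
\begin{equation}\label{eq:var}
\Var\Big(\sum_{j\leq k}F(\bv_j)\Big)\leq\frac{2kN}b\Var(F(\blam)).
\end{equation}
Replace $f$ by $f_M=\sum_{m\leq M}a_mQ_m$. As $M\to\infty$, the resulting $L^2$ error in \eqref{eq:clt} and the relative error in $\sigma_\kappa^2$ vanish uniformly in $k$ and $\kappa$. It is therefore enough to treat a fixed $M$.

Put $g=\sum_{m\leq M}a_mQ_m/(1-\rho_m)$, so that $|g|,|g'|\leq CN$ on $[0,1]$. Then
\[
\sum_{j\leq k}f_M(\bv_j)=g(\bv_1)-g(\bv_{k+1})+\sum_{j\leq k}\mathbf d_j,\qquad\mathbf d_j=g(\bv_{j+1})-\Esp[g(\bv_{j+1})\mid\bv_j].
\]
The boundary terms and the martingale differences $\mathbf d_j$ are bounded by $CN=o(\sqrt{kN})$. Also, $\Esp[\mathbf d_j^2]=\sum_{m\leq M}a_m^2(1+\rho_m)/(1-\rho_m)\asymp N$, and $\Esp[\mathbf d_j^2\mid\bv_j]\leq CN^2\Var(\bv_{j+1}\mid\bv_j)\leq CN$. By \eqref{eq:var}, the sum of these conditional variances, divided by its mean, has variance $O(N/k)$ and so tends to $1$. The martingale central limit theorem gives \eqref{eq:clt}.

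Now take $k=\lfloor L/\nu+z\sigma_\kappa\sqrt{L/\nu^3}\rfloor$, with $z$ real. Then $k\sim L/\nu$ and $(L\pm h-k\nu)/(\sigma_\kappa\sqrt k)\to-z$, which proves (i).

\medskip
(ii) By Proposition~\ref{prop:chain} b) and c), the diffusion approximation shows that $(\bv_{\lfloor\kappa t\rfloor+1})_{t\geq0}$ converges to $\mathbf X$. It follows that, for each $x>0$,
\[
\bS_{\lfloor xL\rfloor}/L\dto\mathbf A_x=-\int_0^x\log(1-\mathbf X_{u/\beta})\,du.
\]
Indeed, this holds by continuous mapping when the integrand is truncated at $M$. By stationarity, the truncation changes either side by at most $x\,\Esp[(\bet-M)_+]$ in $L^1$. The process $\mathbf A$ is continuous and strictly increasing, and its passage time over $1$ is finite by \eqref{eq:tight}. At each continuity point, $x$, of the law of this time, $\Prob[\mathbf A_x=1]=0$, and so $\Prob[\btau(L\pm h)>xL]\to\Prob[\mathbf A_x<1]$.

\medskip
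(iii) For finite $\kappa$, $\Esp[(\bet_j-\bet_1)^2]=2\sum_ma_m^2(1-\rho_m^{j-1})$, and $1-\rho_m=O(1/\kappa)$ for each $m$. For $\kappa=\infty$ this expectation is zero. It therefore tends to $0$ uniformly in $j\leq xL$, and $\bS_{\lfloor xL\rfloor}/L-x\bet_1\to0$ in $L^2$. We conclude as in (ii). \qed

\subsection{Proof of Theorem \ref{theo:unif}}

The upper bound is Lemma~\ref{lem:up}. For the lower bound, note that $\Esp[-\log\bw_j]\leq Cj$. Thus $\Prob[\bw_j\geq1/n]\geq1/2$ for $j\leq cL$. Together with $\K_n\geq1$, this gives
\begin{equation}\label{eq:low1}
\Esp[\K_n]\geq c\log(1+n).
\end{equation}

Next we show that
\begin{equation}\label{eq:low2}
\Esp_v[\K_n]\geq c\,G(v),\qquad\eps\leq v\leq1/3.
\end{equation}
Let $s=\log(e+nv)$ and $k=\lfloor c_0s/v\rfloor$, with $c_0\leq1/3$ a small constant. If $k=0$, then $G(v)\leq1/c_0$ and there is nothing to prove. For finite $\kappa$, \eqref{eq:ell} and the fact that $s/v^2$ decreases in $v$ give $s/(Nv^2)\leq2\ell/(N\eps^2)\leq C$. By Proposition~\ref{prop:chain} d), we can choose $c_0$ so that, with probability at least $1/2$, $v/2\leq\bv_j\leq3v/2$ for all $j\leq k$. This is also true for $\kappa=\infty$.

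On that event $\bS_k\leq3vk\leq s$, so $\bw_j\geq v/(2e+2nv)$ for $j\leq k$. Each of these indexes is then drawn with conditional probability at least $c\min\{1,nv\}$. Hence $\Esp_v[\K_n]\geq c(s/v)\min\{1,nv\}\geq cG(v)$, which is \eqref{eq:low2}.

By Jensen's inequality, \eqref{eq:low1} and \eqref{eq:low2},
\[
\Esp[\K_n^p]\geq c\log^p(1+n)+c\,\Esp\left[G(\blam)^p\,\Ind_{\{\eps\leq\blam\leq1/3\}}\right].
\]
The first term accounts for the part of $\Esp[G(\blam\vee\eps)^p]$ where $\blam\vee\eps>1/6$. If $0<\eps\leq1/6$, the part where $\blam<\eps$ is at most a constant times the part where $\eps\leq\blam\leq2\eps$, because $G(2\eps)\geq G(\eps)/2$. The lower bound follows. \qed

\subsection{Proof of Theorem \ref{theo:mom}}

(i) For $p<p'<\alpha$, Lemma~\ref{lem:up} gives $\Esp[(\K_n/L)^{p'}]\leq C\,\Esp[\blam^{-p'}]<\infty$. By Theorem~\ref{theo:law} (iii) and uniform integrability, $\Esp[\K_n^p]\sim L^p\,\Esp[\bet^{-p}]$ under both priors.

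\medskip
In the remaining parts we integrate $\Esp_v[\K_n^p]$ against the Beta density. The values $v>1/2$ contribute $O(L^p)$, and on the others $(1-v)^{\theta-1}$ is bounded. Lemma~\ref{lem:up} holds for every $p$, so the conditional limits in distribution found below also hold for moments.

\medskip
(ii) Substituting $v=n^{-x}$,
\[
\frac{B(\alpha,\theta)\,\Esp[\K_n^\alpha]}{L^{\alpha+1}}=\int_{(\log2)/L}^\infty\Esp_v\left[(v\K_n/L)^\alpha\right](1-v)^{\theta-1}dx+o(1).
\]
The integrand is at most $C\{vG(v\vee\eps)/L\}^\alpha$. For $n\geq3$ this is bounded by $C\min\{1,e^{\alpha(1-x)}\}$, and it tends to $0$ if $x>\min\{1,\gamma/2\}$.

If $0<x<\min\{1,\gamma/2\}$, Proposition~\ref{prop:chain} d) gives $\max_{j\leq2L/v}|\bv_j/v-1|\to0$ in probability. Apply \eqref{eq:sand} with $s=\log(nv/\sqrt L)\sim(1-x)L$. Then $v\btau(s)/L\to1-x$. Since $ne^{-s}=\sqrt L/v$, both $\mathbf M(s)$ and $\mathbf Z(s)$ are $o(L/v)$ in probability. Hence $v\K_n/L\to1-x$, and the integral tends to $\int_0^{\min\{1,\gamma/2\}}(1-x)^\alpha dx$.

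\medskip
(iii) Here $\ell\sim\log(n/\sqrt\kappa)\to\infty$ and $\eps\to0$. Put $m=\kappa\eps\sim\sqrt{\kappa\ell}$, so that $m\eps\sim\ell$. Condition on $\bv_1=\eps y$, with $y>0$ fixed, and let $\Y^{(n)}_t=\bv_{\lfloor mt\rfloor+1}/\eps$. By Proposition~\ref{prop:chain} b) and c), $m$ times the first, second and fourth moments of a step from $x$ tend locally uniformly to $\alpha$, $2x$ and $0$. So $\Y^{(n)}$ converges to the diffusion $\Y$ with generator $xf''+\alpha f'$, started at $y$.

The process $2\Y$ is a squared Bessel process of dimension $2\alpha$. It spends zero time at $0$, and \citep[Corollary XI.1.8]{RY99}
\begin{equation}\label{eq:lap}
\Esp\left[\exp\Big(-\int_0^t\Y_u\,du\Big)\,\Big|\,\Y_0=y\right]=(\cosh t)^{-\alpha}e^{-y\tanh t}.
\end{equation}
Thus $\int_0^t\Y_u\,du$ increases strictly to infinity. Let $\mathbf H(z)$ be its inverse. Since $\bet_j/\bv_j\to1$ uniformly on bounded time intervals, $\bS_{\lfloor mt\rfloor}/\ell$ converges to $\int_0^t\Y_u\,du$. Hence $\btau(\ell)/m\dto\mathbf H(1)$, jointly with $\Y^{(n)}$.

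Apply \eqref{eq:sand} with $s=\ell$. As $ne^{-\ell}\sim\sqrt\kappa=o(m)$, the term $\mathbf M(\ell)/m$ vanishes. As $ne^{-\ell}\eps\to\infty$, for each $A>0$ and all large $n$,
\[
\Esp[\mathbf Z(\ell)\mid\V]/m\leq\int_0^{\btau(\ell)/m}e^{-A\Y_t^{(n)}}dt\dto\int_0^{\mathbf H(1)}e^{-A\Y_t}dt.
\]
The last integral tends to $0$ a.s.\ as $A\to\infty$. Therefore $\K_n/m\dto\mathbf H(1)$.

By Lemma~\ref{lem:up} and \eqref{eq:ell},
\[
\Esp_{\eps y}\left[(\K_n/m)^p\right]\leq C\left(\frac{1+\log(y\vee1)}{y\vee1}\right)^p.
\]
Since $p>\alpha$, this bound is integrable against $y^{\alpha-1}$, and it is $o(\eps^\alpha)$ where $\eps y>1/2$. By dominated convergence,
\[
\Esp[\K_n^p]\sim\frac{\eps^\alpha m^p}{B(\alpha,\theta)}J(1),\qquad J(z)=\int_0^\infty y^{\alpha-1}\Esp[\mathbf H(z)^p\mid\Y_0=y]\,dy.
\]

It remains to compute $J(1)$. For $u>0$, the process $(u\Y_{t/u})_t$ has the same generator as $\Y$, so $J(z)=z^{(p+\alpha)/2}J(1)$. Integrating against $e^{-z}$ and using \eqref{eq:lap},
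\[
\Gamma\left(1+\tfrac{p+\alpha}2\right)J(1)=\int_0^\infty\!\!\int_0^\infty pt^{p-1}y^{\alpha-1}\frac{e^{-y\tanh t}}{(\cosh t)^\alpha}\,dy\,dt=\Gamma(\alpha)\int_0^\infty\frac{pt^{p-1}}{(\sinh t)^\alpha}\,dt.
\]
Finally, $\eps^\alpha m^p\sim\kappa^{(p-\alpha)/2}\ell^{(p+\alpha)/2}$.

\medskip
(iv) Condition on $\bv_1=y/n$ and fix $A>0$. By Proposition~\ref{prop:chain} d), $n\bw_j-ye^{-yj/n}\to0$ in probability, uniformly in $j\leq An$. The total mass of the later weights tends to $e^{-Ay}$, and it bounds their contribution to $\Esp[\K_n\mid\V]/n$. Also, $\Var(\K_n\mid\V)\leq n$ by the Efron--Stein inequality. Letting $A\to\infty$,
\[
\K_n/n\to z(y)=\int_0^\infty\left\{1-\exp(-ye^{-yt})\right\}dt\qquad\text{in probability}.
\]
Lemma~\ref{lem:up} gives $\Esp_{y/n}[(\K_n/n)^p]\leq C\{\log(1+y)/y\}^p$. Hence
\[
\Esp[\K_n^p]\sim\frac{n^{p-\alpha}}{B(\alpha,\theta)}\int_0^\infty y^{\alpha-1}z(y)^p\,dy.
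\]
This includes $\kappa=\infty$, so $r_{n,p}\to1$. \qed

\subsection{Proof of Corollary \ref{cor:thr}}

(i) Sufficiency is Theorem~\ref{theo:law} (iii). If $\kappa=O(L)$ along a subsequence, then $\eps$ is bounded away from $0$ along it. By Lemma~\ref{lem:up}, every limit law of $\K_n/L$ along that subsequence has finite moments of all orders, whereas $\Esp[\bet^{-\alpha}]=\infty$.

(ii) Apply Theorem~\ref{theo:mom} (ii) along subsequences on which $\log(\kappa+1)/L$ converges in $[0,\infty]$.

(iii) Let $u=\eps\vee n^{-1}$, so that $G(\blam\vee\eps)\asymp G(\blam\vee u)$. For $y\geq1$ we have $G(uy)\leq CG(u)(1+\log y)/y$. Since $p>\alpha$, Theorem~\ref{theo:unif} gives $\Esp[\K_n^p]\asymp u^\alpha G(u)^p$. Under the Geometric process $u=1/n$, and therefore
\[
r_{n,p}\asymp(nu)^{\alpha-p}\log^p(1+nu).
\]
This tends to $0$ if and only if $n\eps\to\infty$. By \eqref{eq:ell}, that is equivalent to $\kappa/n^2\to0$. \qed

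\end{document}
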